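\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\MMSE}{\operatorname{MMSE}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\epsilon}

\begin{document}
\title{Continuity of the MMSE of Stationary Sources:\\ A Law of the Iterated Logarithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The minimum mean square error (MMSE) is discontinuous under convergence in probability. Domanovitz and Khina restored its continuity by a Markov restriction, which forbids a perturbed measurement to carry new information about the estimand. We determine how much memory a stationary source may have before such a restriction is needed. Memory is measured by the excess entropy $E_n$, the mutual information between $n$ consecutive symbols and their past. If $E_n=o(\sqrt{n\log\log n})$ and the source is observed through a noisy invertible discrete memoryless channel, then the MMSE is continuous under every stationary digital perturbation, Markov or not. In Gaussian noise, we bound any jump of the MMSE in the signal-to-noise ratio by the growth of $E_n$ on the same scale. This scale is sharp: we construct ergodic sources with $E_n=O(\sqrt{n\log\log n})$ whose MMSE is almost that of independent bits, yet vanishes after an arbitrarily small reduction of the noise. For the binary symmetric channel we also find the constant. The least excess entropy that permits this all-or-nothing behavior is $\sqrt{2Vn\log\log n}$, where $V$ is the channel dispersion.
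\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{he} minimum mean square error (MMSE) is the benchmark for denoisers, smoothers and soft decoders. For a stationary source $X=(X_i)_{i\in\mathbb Z}$ with a noisy version $Y$, the benchmark is $\MMSE(X_0|Y)$, the least error in estimating one symbol from the entire record. It also governs information rates. If $M(\gamma)$ is its value in additive white Gaussian noise (AWGN) at signal-to-noise ratio (SNR) $\gamma$, then the I--MMSE formula \cite{GSV} gives the mutual information rate as
\[
\bar I(\gamma)=\frac12\int_0^\gamma M(\gamma')\,d\gamma' .
\]

Models are never exact, so one would like the MMSE to depend on them continuously. In general it does not \cite{WV,YL}. Domanovitz and Khina \cite{DK} proved continuity for perturbed measurements $Y^{(k)}$ such that $X-Y-Y^{(k)}$ is a Markov chain. They asked which other conditions give continuity, and what happens in dynamical settings. Two ordinary situations violate their restriction:
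\begin{itemize}
\item \textit{Rare discrepancies.} A digital record differs from its nominal model in a vanishing fraction of positions. The discrepancies may depend on the whole source. Does the MMSE approach its nominal value?
\item \textit{Overestimated noise.} The true SNR is slightly above the nominal one. Does $M(\gamma')\to M(\gamma)$ as $\gamma'\downarrow\gamma$?
\end{itemize}
In both cases little information leaks per symbol, but the estimator can collect it from infinitely many symbols.

We show that the answers are governed by the \emph{excess entropy} \cite{CF}, or predictive information \cite{BNT}, on one particular scale:
\begin{equation}\label{kappa}
E_n(X)=I(X_1,\dots,X_n;X_0,X_{-1},\dots),\qquad
\kappa(X)=\limsup_{n\to\infty}\frac{E_n(X)}{\sqrt{2n\log\log n}} .
\end{equation}
If $\kappa(X)=0$, both answers are positive under mild conditions on the channel, with no mixing or Markov assumption on the source. If $\kappa(X)$ is merely finite, both can be negative. Over the binary symmetric channel (BSC), the least $\kappa$ that permits a fall from nearly the largest possible MMSE to zero is $\sqrt V$, where $V$ is the channel dispersion \cite{PPV}.

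The scale has a simple explanation. Suppose that any improvement of the channel makes long blocks decodable. By the law of the iterated logarithm, the noise itself supplies such an improvement: for infinitely many $n$, a block of length $n$ around the origin receives about $\sqrt{2Vn\log\log n}$ nats more than its mean share of information. The source can stay undecodable only if its blocks hold that much spare entropy.

Section~\ref{s:old} reviews earlier work. Section~\ref{s:main} states the results and derives the continuity guarantees. Section~\ref{s:con} constructs the discontinuous sources, and Section~\ref{s:end} lists open questions. The lemmata are proved in the appendices.

\subsection{Notation}
Logarithms are natural. We write $[n]=\{1,\dots,n\}$, $X_B=(X_i)_{i\in B}$, $X_{\sim0}=(X_i)_{i\ne0}$ and $x_+=\max(x,0)$. Entropy, differential entropy and entropy rate are denoted by $H$, $h$ and $\bar H$. All alphabets are subsets of $\mathbb R$. The AWGN channel is $Y=X+\gamma^{-1/2}N$, with $N$ i.i.d.\ standard Gaussian. The BSC acts on $\{\pm1\}$, has crossover probability $p\in(0,1/2)$, and $\rho=1-2p$.

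\section{Discussion of Existing Results}\label{s:old}

Continuity of the MMSE was proved for smooth additive noise in \cite{WV}, and under a garbling assumption in \cite{HY}. We will use the first half of the following result.

\begin{thm}[{\cite[Theorems III.1 and III.3]{DK}}]\label{t:DK}
Let $A_k\to A$ in mean square and $B_k\to B$ in probability be random vectors. Then $\limsup_k\MMSE(A_k|B_k)\le\MMSE(A|B)$. If $A-B-B_k$ is a Markov chain for all $k$, then $\MMSE(A_k|B_k)\to\MMSE(A|B)$.
\end{thm}

The corresponding notion of convergence for processes is as follows.

\begin{defn}[perturbation and leakage]
A \emph{perturbation} of $(X,Y)$ is a sequence of pairs of processes $(X^{(k)},Y^{(k)})$, each jointly stationary with $(X,Y)$, such that $X_0^{(k)}\to X_0$ in mean square and $Y_0^{(k)}\to Y_0$ in probability. It is \emph{digital} if $Y$ and all $Y^{(k)}$ take values in one finite alphabet. It has \emph{vanishing leakage} if $\cL(Y^{(k)})\to0$, where
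\[
\cL(Y')=\liminf_{n\to\infty}\tfrac1n I(X;Y'_{[n]}|Y).
\]
\end{defn}

The Markov restriction implies $\cL=0$. Every digital perturbation has vanishing leakage, because $\cL(Y^{(k)})\le H(Y_0^{(k)}|Y_0)\to0$ by Fano's inequality. Some assumption on the channel is still needed, even for sources with short memory.

\begin{example}[after Blackwell; see {\cite[Example 2.1]{RvH}}]
Let $U_i$ be independent fair signs, $X_i=2U_i+U_{i-1}$ and $Y_i=U_iU_{i-1}$. By symmetry, $\MMSE(X_0|Y)=5$. Replacing each $Y_i$ by $2X_i$ independently with probability $1/k$ reveals the whole source, and the MMSE becomes $0$.
\end{example}

\begin{defn}[regular channel]
A discrete memoryless channel (DMC) $W$ with at least two inputs is \emph{regular} if its rows $W(\cdot|x)$ are linearly independent and some output letter has positive probability under every input.
\end{defn}

The BSC, the erasure channel and the Z-channel are regular.

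Earlier results for processes lie at two extremes. For hidden Markov models, positivity assumptions give an analytic entropy rate \cite{HM} and a filter that is robust over an infinite horizon \cite{CvH}. These sources have bounded $E_n$. At the other extreme, the limiting MMSE of a sequence of good block codes jumps at the SNR where capacity equals the rate \cite{PSS,MGS}. Similar all-or-nothing transitions occur in high-dimensional statistics \cite{NZ}, where jumps of the MMSE obstruct stable algorithms \cite{YZ}. We know of no earlier result that locates the boundary between the extremes.

\begin{example}
The condition $\kappa(X)=0$ allows very long memory. Every stationary renewal process has $E_n\le\log(n+1)$, since the past affects a block only through its first renewal time. A simple random walk that reports its steps and the i.i.d.\ colors of the sites it visits has $E_n$ of order $\sqrt n$, the size of its range. Passing a source through a memoryless channel cannot increase $E_n$.
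\end{example}

Several ingredients of our proofs come from elsewhere. Comparing a boundary term with a tilt of the noise of order $n^{-1/2}$ is the idea of Imry and Ma \cite{IM}, made rigorous for disordered spin systems by Aizenman and Wehr \cite{AW}. Revealing a few random symbols is Montanari's device \cite{Mon}. The construction uses random hashing \cite{ILL} and a cut-set computation of the kind found in \cite{YAG}. An iterated-logarithm law for the lengths of source codes appears in \cite{Kon}.

\section{Main Results}\label{s:main}

The results are summarized in Table~\ref{tab}.

\begin{table}[t]
\centering
\caption{Summary of the results.}\label{tab}
\begin{tabular}{llll}
\toprule
Result & Channel & Source & Conclusion\\
\midrule
Thm.~\ref{t:dmc} & regular DMC & any with $\kappa=0$ & continuity under all digital perturbations\\
Thm.~\ref{t:awgn} & AWGN & any with finite moments & jump at most $\sqrt2\,\kappa/\gamma$\\
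Thm.~\ref{t:con} & BSC, AWGN & some with $\kappa\le\sqrt V+\eps$ & all-or-nothing jump\\
Thm.~\ref{t:exact} & BSC & any binary & all-or-nothing jump needs $\kappa\ge\sqrt V-O(\eps)$\\
\bottomrule
\end{tabular}
\end{table}

\begin{thm}[continuity without the Markov restriction]\label{t:dmc}
Let $X$ be a stationary finite-alphabet source with $\kappa(X)=0$, and let $Y$ be its output through a regular DMC. Then, for every perturbation of vanishing leakage, and in particular for every digital perturbation,
\begin{equation}\label{cont}
\lim_{k\to\infty}\MMSE\big(X_0^{(k)}\big|Y^{(k)}\big)=\MMSE(X_0|Y).
\end{equation}
\end{thm}

\begin{thm}[jumps in Gaussian noise]\label{t:awgn}
Let $X$ be a stationary real source with finite moments of all orders. Let $Y$ and $Y'$ be its AWGN outputs at SNRs $\gamma>0$ and $\gamma'>\gamma$. Then
\[
\gamma\,[M(\gamma)-M(\gamma+)]\le\sqrt2\,\kappa(Y')\le\sqrt2\,\kappa(X).
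\]
If $\kappa(Y')=0$, then \eqref{cont} holds for every perturbation of vanishing leakage.
\end{thm}

For the converse, consider the BSC or the AWGN channel with inputs $\pm1$. Let $M_0$ be the MMSE of a single fair input bit. Let $V=\Var(\log P(X_0|Y_0))$ for that input; this is the dispersion. For the BSC, $M_0=1-\rho^2$ and $V=p(1-p)\log^2\frac{1-p}{p}$.

\begin{thm}[discontinuity at the iterated-logarithm scale]\label{t:con}
Fix a BSC or an AWGN channel, and $\eps>0$. There is a stationary ergodic source on $\{\pm1\}$ such that
\begin{enumerate}
\item $\kappa(X)\le\sqrt V+\eps$;
\item $\MMSE(X_0|Y)\ge M_0-\eps$;
\item the MMSE is $0$ over every channel of the same type with strictly less noise.
\end{enumerate}
\end{thm}

Couple each less noisy output $Y'$ with $Y$ by a memoryless degradation. Then $\cL(Y')\le I(X_0;Y_0')-I(X_0;Y_0)$. So these outputs form a perturbation of vanishing leakage, and \eqref{cont} fails.

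Call a stationary source on $\{\pm1\}$ \emph{$\eps$-all-or-nothing} if $\MMSE(X_0|Y)\ge M_0-\eps$ and some perturbation of vanishing leakage has $\liminf_k\MMSE(X_0^{(k)}|Y^{(k)})\le\eps$. Let $\kappa^*(\eps)$ be the infimum of $\kappa$ over these sources.

\begin{thm}[law of the iterated logarithm]\label{t:exact}
For the BSC there is a constant $C_p$ such that $\sqrt V-C_p\,\eps\le\kappa^*(\eps)\le\sqrt V$ for all $\eps>0$.
\end{thm}

\subsection{Improved Channels}

We embed the channel in a family $W_s$, $0\le s\le s_0$, with outputs $Y^s$ and $Y^0=Y$. For the AWGN channel, $W_s$ has SNR $\gamma e^{2s}$. For a regular DMC, fix a probability vector $\nu$ and $\theta>0$ with $W(\cdot|x)\ge\theta\nu$ for all $x$, and set
\[
W_s=\nu+e^s(W-\nu),\qquad e^{s_0}-1\le\theta/2 .
\]
Then $W/2\le W_s\le2W$. For $s<s'$, the output $Y^s$ is a degraded version of $Y^{s'}$: each letter is replaced by a sample from $\nu$ with probability $1-e^{s-s'}$. Define the score and the Fisher information
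\[
\sigma_s(x,y)=\partial_s\log W_s(y|x),\qquad \cJ=\sup_x\E[\sigma_0(x,Y_0)^2\,|\,X_0=x].
\]
In the Gaussian case $\sigma_0=1-N_0^2$, so $\cJ=2$.

Let $B$ be finite, and let $S$ be side information that is independent of the output given $X$. Varying one coordinate's channel at a time gives the standard identities \cite{MMRU,GSV}
\begin{align}
\tfrac{d}{ds}H(Y^s_B|S)&=\sum_{i\in B}\E\,\phi\big(P_{Y_i^s|Y^s_{B\setminus i},S}\big) &&\text{(DMC)},\label{dH}\\
\tfrac{d}{ds}h(Y^s_B|S)&=\sum_{i\in B}\big[\gamma e^{2s}\MMSE(X_i|Y_B^s,S)-1\big] &&\text{(AWGN)}.\label{dh}
\end{align}
Here $\phi(q)=H(q)+\sum_y\nu(y)\log q(y)$, which is continuous and strictly concave on $\{q\ge\theta\nu/2\}$.

For the BSC we take $\nu$ uniform, so that $W_s$ is the BSC with $\rho_s=\rho e^s$. If an input law $\pi$ has mean $m$, then
\begin{equation}\label{bsc}
\phi(\pi W_s)=-\psi(\rho_sm),\qquad \psi(x)=x\operatorname{artanh}x,\qquad
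\cJ=\frac{\rho^2}{1-\rho^2},\qquad \frac{\psi(\rho)}{\sqrt{\cJ}}=\sqrt V .
\end{equation}

\subsection{Proofs of Theorems \ref{t:dmc}, \ref{t:awgn} and \ref{t:exact}}

We use two lemmata. Both hold for a regular DMC, and for the AWGN channel when all source moments are finite.

Let $\bar h(s)$ be the entropy rate of $Y^s$, differential in the Gaussian case. Let $q_r$ be the conditional probability, or density, of $Y_0$ given $(Y_i)_{0<|i|\le r}$, evaluated at $Y$. Put $\pi=P_{X_0|Y_{\sim0}}$. The quantity $-\E[\sigma_0(X_0,Y_0)\log q_r]$ is the derivative at $s=0$ of the entropy of $Y_0^s$ given $(Y_i)_{0<|i|\le r}$. By \eqref{dH}, \eqref{dh} and martingale convergence, it tends as $r\to\infty$ to
\[
D=\E\,\phi(\pi W)\quad\text{(DMC)},\qquad D=\gamma M(\gamma)-1\quad\text{(AWGN)}.
\]

\begin{lem}\label{l:slope}
For every $s_1\in(0,s_0]$,
\[
\limsup_{s\downarrow0}\frac{\bar h(s)-\bar h(0)}{s}\ge D-\sqrt{\cJ}\,\kappa(Y^{s_1}).
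\]
\end{lem}

For a DMC, let $Z^u$ reveal each $X_i$ independently with probability $u$ and erase it otherwise. Set $\pi^u=P_{X_0|Y_{\sim0},Z^u_{\sim0}}$. With nested revealed sets this is a reverse martingale. It therefore has a limit $\pi^+$ as $u\downarrow0$, and $\E[\pi^+|Y_{\sim0}]=\pi$. Let $\mathsf m(\cdot)$ be the single-letter MMSE, a continuous function of the prior. Then $\MMSE(X_0|Y)=\E\,\mathsf m(\pi)$. Define $M^+=\E\,\mathsf m(\pi^+)$ for a DMC, and $M^+=M(\gamma+)$ for the AWGN channel.

\begin{lem}\label{l:leak}
Along a perturbation of vanishing leakage, every limit point of $\MMSE(X_0^{(k)}|Y^{(k)})$ lies in $[M^+,\MMSE(X_0|Y)]$.
\end{lem}

The lemmata are proved in Appendices \ref{a:slope} and \ref{a:leak}.

\begin{IEEEproof}[Proof of Theorem \ref{t:dmc}]
We have
\[
H(Y^s_{[n]})-H(Y_{[n]})\le nH(Z_0^u)+H(Y^s_{[n]}|Z^u_{[n]})-H(Y_{[n]}|Z^u_{[n]}).
\]
Write the last difference as the integral of \eqref{dH} over $s'\in[0,s]$. Since $\phi$ is concave, the $i$th term does not decrease when the conditioning is degraded to $(Y_{[n]\setminus i},Z^u_{[n]\setminus i})$. Divide by $n$, let $n\to\infty$, and then let $u\downarrow0$. This gives
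\[
\bar h(s)-\bar h(0)\le\int_0^s\E\,\phi(\pi^+W_{s'})\,ds'.
\]
With Lemma~\ref{l:slope}, we obtain for every stationary source
\begin{equation}\label{gap}
\E\,\phi(\pi W)-\E\,\phi(\pi^+W)\le\sqrt{\cJ}\,\kappa(X).
\end{equation}
The map $\pi\mapsto\phi(\pi W)$ is strictly concave, because the rows of $W$ are independent. So $\kappa(X)=0$ forces $\pi^+=\pi$ almost surely, and Lemma~\ref{l:leak} gives \eqref{cont}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{t:awgn}]
By \eqref{dh} and bounded convergence,
\[
\bar h(s)-\bar h(0)=\int_0^s\big[\gamma e^{2s'}M(\gamma e^{2s'})-1\big]\,ds'.
\]
The left side in Lemma~\ref{l:slope} therefore equals $\gamma M(\gamma+)-1$. Taking $s_1$ with $\gamma e^{2s_1}\le\gamma'$ and using data processing gives the inequalities. The last claim follows from Lemma~\ref{l:leak}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{t:exact}]
The upper bound follows from Theorem~\ref{t:con}, applied with arbitrarily small $\eps$. For the lower bound, note that a prior with mean $m$ has
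\[
\mathsf m=\frac{(1-\rho^2)(1-m^2)}{1-\rho^2m^2},\qquad\text{so}\qquad
M_0-\mathsf m\ge M_0^2m^2\quad\text{and}\quad \mathsf m\ge M_0(1-m^2).
\]
Let $m$ and $m^+$ be the means of $\pi$ and $\pi^+$ for an $\eps$-all-or-nothing source. Lemma~\ref{l:leak} gives $M^+\le\eps$. Hence $\E m^2=O(\eps)$ and $\E(m^+)^2=1-O(\eps)$. Since $\psi(\rho m)$ is Lipschitz in $m^2$, the left side of \eqref{gap} is $\psi(\rho)-O(\eps)$. Now apply \eqref{bsc}.
\end{IEEEproof}

\section{Construction of a Discontinuous Source}\label{s:con}

We now prove Theorem~\ref{t:con}. The source is a uniform solution of an infinite system of random parity checks. A window of length $n$ will contain about $\sqrt{2Vn\log\log n}$ nats of checks fewer than are needed to decode it.

The difficulty is that some short windows become decodable by chance. Their checks are then partly wasted, and this waste is far larger than the margins at long scales. We therefore build the system in levels, each of which makes up for the waste of the one before.

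\subsection{Parity Checks}

Identify $\{\pm1\}$ with $\mathbb F_2$. A \emph{check} is a linear form with finite support. The \emph{size} of a family of checks is its cardinality times $\log2$. \emph{Restricting} a check to $B$ deletes its coefficients outside $B$. We also write $X_B$ for the family of coordinate checks on $B$.

Until Section~\ref{ss:source}, $X$ is i.i.d.\ uniform and the values of the checks are revealed to the estimator. By the symmetry of the channel, the resulting conditional entropies and MMSEs are the same for all revealed values.

For a finite family $\cF$, let $f(\cF)=-\log P(\cF(X)|Y^s)$, so that $\E f(\cF)=H(\cF(X)|Y^s)$. Let $\zeta_i$ be the log-likelihood ratio of $Y_i^s$ in favor of the true symbol. The $\zeta_i$ are i.i.d.\ and independent of $X$. If $Q$ is the product measure on error patterns $z$ with $Q(z_i=1)=1/(1+e^{\zeta_i})$, then
\[
f(\cF)=-\log Q(\cF z=0).
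\]
Thus $f(\cF)$ depends only on $\zeta$ and on the span of $\cF$. It increases with the span, and it is additive over families with disjoint supports.

\begin{lem}\label{l:block}
Let $\cF$ be supported in a finite set $B$, and let $\omega(s)=I(\cF(X);Y^s)$. There is a constant $C$, depending only on the channel, such that:
\begin{enumerate}
\item[(a)] $\omega$ is nondecreasing, and $\omega(s)+C|B|s^2$ is convex;
\item[(b)] $\Var f(\cF)\le C\omega'(s)$, and $\sum_{i\in B}[M_0-\MMSE(X_i|Y,\cF(X))]\le C\omega'(0)$;
\item[(c)] $f(X_B)-f(\cF)$ is sub-Gaussian about its mean, with variance proxy $C|B|$;
\item[(d)] $\PP\big(f(\cF\cup\cF')>f(\cF)+c+x\big)\le e^{-x}$ for every family $\cF'$ of size $c$.
\end{enumerate}
\end{lem}

The proof is in Appendix~\ref{a:block}.

\subsection{The Levels}

Choose a small $\eta\in(0,1)$, then a large power of two $G$, and then a large integer $j_0$. Constants in $O(\cdot)$ and $\asymp$ depend only on the channel, and those in $O_G(\cdot)$ also on $G$. Terms $o(1)$ tend to zero as $j_0\to\infty$, uniformly over the levels. For $j\ge j_0-1$, put
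\[
a_j=j_0^2+\log j,\qquad b_j=\sqrt{a_j2^j},\qquad g_j=\frac{2^j}{G},\qquad
\tau_j=\frac{b_j}{G2^j},\qquad \beta=(1+3\eta)\sqrt{2V}.
\]
The \emph{intervals of level} $j\ge j_0$ are the sets $(x,x+u]$ with $x,u\in g_j\mathbb Z$ and $2^j\le u<2^{j+1}$. Each will carry a \emph{batch} of checks. The nominal size of that batch is $g_jv(u)$, where
\[
v(u)=\tfrac{\beta}{4}\sqrt{a_j}\,g_j\,u^{-3/2}.
\]
Sums over $u$ run over these lengths. The nominal rate of the levels above $j$ is
\[
t_j=\sum_{u\ge2^{j+1}}v(u)\asymp G\tau_j .
\]
Let $d\ge j_0-1$ and $n\ge2^{d+1}$. Comparison with an integral, using $|a_i-a_j|\le|i-j|/j_0$ for $i,j\ge j_0$, gives
\begin{equation}\label{Phi}
\Phi_d(n):=\sum_{u\ge2^{d+1}}v(u)\min(u,n)
=\big(1+O(G^{-1})+o(1)\big)\,\beta\sqrt{a_{\lfloor\log_2n\rfloor}}\,\Big(\sqrt n-\tfrac12\sqrt{2^{d+1}}\Big).
\end{equation}
There is also a \emph{base level} $j_0-1$. Its intervals are the blocks $(x,x+\ell_0]$ with $x\in\ell_0\mathbb Z$, where $\ell_0\asymp2^{j_0}/j_0$ is a power of two.

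Let $\cD_{j,B}$ consist of the restrictions to an interval $B$ of all checks of levels at most $j$. Define the residual entropy rate
\[
R_j(s)=\lim_{|B|\to\infty}\frac{H(X_B|Y^s,\cD_{j,B}(X))}{|B|},\qquad R_{j_0-2}(s)=H(X_0|Y_0^s).
\]
The checks will be periodic, so the limit exists by superadditivity.

The levels are built in increasing order.
\begin{itemize}
\item A base batch has size $\ell_0(R_{j_0-2}(0)-t_{j_0-1})$.
\item At level $j\ge j_0$, all nominal sizes are multiplied by $(R_{j-1}(0)-t_j)/(t_{j-1}-t_j)$.
\item Sizes are rounded down to multiples of $\log2$.
\item Coefficients on each interval are independent fair bits within one period, and are then repeated. The period is $G^32^j$ at level $j\ge j_0$, and $\ell_0$ at the base level.
\end{itemize}
Let $r_j$ be the resulting size per symbol of level $j$. Its \emph{waste} is
\[
w_j(s)=r_j-[R_{j-1}(s)-R_j(s)].
\]
The bracket is the entropy rate of the level-$j$ check values given $Y^s$ and the lower levels. So $w_j$ is nonnegative and nondecreasing. By construction, $\delta_j:=R_j(0)-t_j$ equals $w_j(0)$ plus a nonnegative rounding term of order $O_G(j2^{-j})$.

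Let $\Omega_j$ be the event, determined by the coefficients, that
\[
\sum_{i=j_0-1}^{j}(\log i)^6\,\frac{w_i(\tau_i)}{\tau_i}\le1 .
\]
It has two consequences. First, on $\Omega_j$,
\begin{equation}\label{delta}
0\le\delta_i\le2\tau_i(\log i)^{-6}\qquad(i\le j).
\end{equation}
Hence, at each level $i$ with $j_0\le i\le j+1$, the sizes are at most $1+o(1)$ times their nominal values. A batch then has size $O(b_i/G^2)$, and the batches crossing any given point have total size $O(b_i)$.

Second, let $\Sigma_j=\sum_{i\le j}w_i$. Up to an additive constant, $\Sigma_j(s)$ is the limit of $I(\cD_{j,B}(X);Y^s)/|B|$. So $\Sigma_j(s)+Cs^2$ is convex by Lemma~\ref{l:block}(a). Let $\lambda_j$ be the slope of its chord over $[0,\tau_j]$. Since $\tau_j$ decreases, convexity gives $\lambda_j\le\lambda_{j-1}+w_j(\tau_j)/\tau_j$. Therefore, on $\Omega_j$,
\begin{equation}\label{lambda}
\lambda_j\le C\tau_{j_0-1}+\sum_{i\le j}\frac{w_i(\tau_i)}{\tau_i}=o(1).
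\end{equation}

The next lemma, proved in Appendix~\ref{a:waste}, is where the constant $\sqrt{2V}$ enters.

\begin{lem}\label{l:waste}
For large $G$ and $j_0$, we have $\E\,w_{j_0-1}(\tau_{j_0-1})=O_G(\tau_{j_0-1}/j_0)$ and
\[
\E\big[w_j(\tau_j)\,1_{\Omega_{j-1}}\big]=O_G(\tau_j\,j^{-1-\eta}),\qquad j\ge j_0 .
\]
\end{lem}

Let $\Omega_{j_0-2}$ be the sure event. By the lemma, $\sum_j1_{\Omega_{j-1}}(\log j)^6w_j(\tau_j)/\tau_j$ has mean less than one for large $j_0$. Fix coefficients for which this sum is at most one. By induction, every $\Omega_j$ then holds.

\subsection{Proof of Theorem \ref{t:con}}\label{ss:source}

Draw a uniform $2$-adic integer $\vartheta$, and translate each level by $\vartheta$ modulo its period. Draw $X$ from the Haar measure on the compact group of sequences annihilated by all translated checks. The pair $(\vartheta,X)$ is stationary. Let $\mu$ be the law of $X$, and let $\mu_j$ be the law obtained from the levels up to $j$ only. The groups decrease with $j$, so $\mu_j\to\mu$ weakly.

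\emph{Excess entropy.} Count the words on a window of length $n$ that satisfy the batches lying inside it. Let $N_n$ be the logarithm of this count, averaged over the position of the window. For large $n$ these batches have a common period of at most $G^3n$. Conditioning on $\vartheta$ modulo that period gives
\begin{equation}\label{count}
H(X_{[n]})\le N_n+\log(G^3n).
\end{equation}
Now tile the line by windows of length $n$, with a uniform offset. An interval of length $u$ fails to lie inside a window with probability at most $\min(u/n,1)$. Each check on such an interval lowers the dimension of the solution space by at most one. Hence
\[
n\bar H(\mu_j)\ge N_n-(1+o(1))\Phi_{j_0-1}(n)-\ell_0 .
\]
The entropy rate is upper semicontinuous, so $\mu$ obeys the same bound. Since $E_n=H(X_{[n]})-n\bar H$, \eqref{Phi} and \eqref{count} give
\[
\kappa(X)\le\big(1+O(G^{-1})+o(1)\big)(1+3\eta)\sqrt V .
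\]
This is at most $\sqrt V+\eps$ for suitable $\eta$, $G$ and $j_0$.

\emph{Nominal MMSE.} Under $\mu_j$, reveal $\vartheta$ and all symbols outside a long interval $B$. Then $X_B$ is uniform on a coset of the kernel of the restricted checks. Apply Lemma~\ref{l:block}(b), and use part (a) to bound $\omega'(0)$ by the chord over $[0,\tau_j]$. Letting $|B|\to\infty$ shows that the MMSE under $\mu_j$ is at least $M_0-C\lambda_j$. By \eqref{lambda}, this is at least $M_0-\eps$ for all $j$ when $j_0$ is large. The MMSE is an infimum of finite-window MMSEs, each continuous in the source law. So the bound passes to $\mu$.

\emph{Collapse.} Fix $j$. Consider a decoder that knows $\vartheta$ modulo $G^32^j$ and takes $X_B$ to be uniform over the solutions of the batches of level at most $j$ inside $B$. Its logarithmic loss depends only on $\zeta$ and this residue, and has mean $|B|R_j(0)+o(|B|)$ as $|B|\to\infty$. Thus $\bar H(X|Y)\le R_j(0)=t_j+\delta_j$ for every $j$, which gives $\bar H(X|Y)=0$.

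On the other hand, for some $c>0$,
\[
\tfrac{d}{ds}I(X_{[n]};Y^s_{[n]})\ge c\,n\MMSE(X_0|Y^s).
\]
For the AWGN channel this is \eqref{dh}. For the BSC it follows from \eqref{dH}, \eqref{bsc} and $\psi(\rho_s)-\psi(\rho_sm)\ge\rho_s^2(1-m^2)$. Integrating gives $cs\MMSE(X_0|Y^s)\le\bar H(X|Y)=0$.

\emph{Ergodicity.} Decompose $(\vartheta,X)$ into ergodic components. In almost every component, $\vartheta$ is uniform and the checks hold. So \eqref{count} and the collapse argument apply to it. By \eqref{count}, its entropy rate is at most $\lim N_n/n=\bar H(\mu)$. The rates average to $\bar H(\mu)$, so equality holds almost surely, and the bound on $\kappa$ is inherited.

Finally, the channel is injective on input laws, so the empirical frequencies of $Y$ determine the component's law of $X$. The MMSE under $\mu$ is therefore the average of the components' MMSEs. Some component thus has all three properties. \hfill\IEEEQED

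\section{Discussion and Future Work}\label{s:end}

For stationary sources, the Markov restriction can be traded for a condition on the source alone. Below the scale $\sqrt{n\log\log n}$, no perturbation that leaks a vanishing amount of information per symbol can change the limiting MMSE. At that scale, one can remove the entire error.

Three questions remain open. First, we obtained the exact constant only for the BSC. For binary signaling in Gaussian noise, our results place $\lim_{\eps\downarrow0}\kappa^*(\eps)$ between $\gamma M_0/\sqrt2$ and $\sqrt V$, and we expect the upper value to be correct. Second, the classical law of the iterated logarithm is refined by an integral test, which may have a counterpart here. Third, our sources are not affected by the estimates. It is not clear what should replace the excess entropy in a controlled system.

\appendices

\section{Proof of Lemma \ref{l:slope}}\label{a:slope}

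Write $\PP_u$ and $\E_u$ for the law of $(X,Y)$, and the expectation, when the channel is $W_u$. All output densities $p_0$ below are computed under $\PP_0$. We use two facts.

First, $\log p_0(Y_i|Y_A)$ has $\PP_0$-moments of every order that are bounded uniformly over finite sets $A\not\ni i$. For a DMC this holds because $x|\log x|^m$ is bounded on $[0,1]$. In the Gaussian case the density is bounded above, and Jensen's inequality gives
\[
-\log p_0(Y_i|Y_A)\le C+\gamma Y_i^2+\gamma\,\E_0[X_i^2|Y_A].
\]

Second, let $L_u=\prod_{i\in[n]}W_u(Y_i|X_i)/W_0(Y_i|X_i)$. For fixed $\alpha>1$, condition on $X$ and expand each factor to second order. As $u\to0$, this gives
\begin{equation}\label{renyi}
\|L_u\|_{L^\alpha(\PP_0)}\le\exp\big\{\tfrac12(\alpha-1)\,n\,(\cJ u^2+O(u^3))\big\}.
\end{equation}

\emph{Choice of scales.} The sequence $\iota(r)=-\E_0\log q_r$ is nonincreasing and bounded. Put
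\[
n=2^j,\qquad r=2^{j-\lceil\log_2j\rceil},\qquad \Delta_j=\iota(r)-\iota(n).
\]
The decrement $\iota(2^{k-1})-\iota(2^k)$ contributes to $O(\log k)$ of the $\Delta_j$, all with $j\ge k$. Hence $\sum_j\Delta_j/\log j<\infty$. Since $\sum_j1/(j\log j)=\infty$, we have $\Delta_j\le1/j$ for infinitely many $j$. Limits below are taken along these $j$. Fix $b\in(0,1)$ and $\alpha\in(1,1/b)$, and set
\[
s=\sqrt{2b\log j/(\cJ n)} .
\]
By \eqref{renyi}, $\|L_u\|_\alpha\le j^{(\alpha-1)b+o(1)}$ for $0\le u\le s$.

\emph{The cross entropy is nearly linear.} Let $F(u)=-\E_u\log p_0(Y_{[n]})$ and $\sigma_{u,i}=\sigma_u(X_i,Y_i)$. Under $\PP_u$, the score $\sigma_{u,i}$ is centered given $X$ and the other outputs. So
\begin{equation}\label{Fprime}
F'(u)=-\sum_{i\in[n]}\E_u\big[\sigma_{u,i}\log p_0(Y_i|Y_{[n]\setminus i})\big].
\end{equation}
We claim that $F'(u)=n(D+o(1))$ uniformly in $u\in[0,s]$.

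By H\"older's inequality, every term of \eqref{Fprime} is at most $j^{(\alpha-1)b+o(1)}=o(j)$ in absolute value. The $2r\le2n/j$ terms with $i\le r$ or $i>n-r$ therefore contribute $o(n)$.

For any other $i$, let $q_{r,i}$ be the translate of $q_r$ to position $i$, and put
\[
\Gamma_i=\log\frac{p_0(Y_i|Y_{[n]\setminus i})}{q_{r,i}} .
\]
Then $\E_0\Gamma_i\le\Delta_j$ and $\E_0e^{-\Gamma_i}\le1$. So $\E_0[\Gamma_i+e^{-\Gamma_i}-1]\le1/j$. For fixed $\eps>0$ this gives $\PP_0(|\Gamma_i|>\eps)\le C_\eps/j$. By H\"older's inequality,
\[
\E_u\big[|\sigma_{u,i}\Gamma_i|\,1_{|\Gamma_i|>\eps}\big]
\le\|L_u\|_\alpha\,\|\sigma_{u,i}\Gamma_i\|_m\,(C_\eps/j)^{1-1/\alpha-1/m}.
\]
Since $b<1/\alpha$, we have $(\alpha-1)b<1-1/\alpha-1/m$ for large $m$, and the right side tends to zero. The complementary event contributes $O(\eps)$. So each remaining term of \eqref{Fprime} equals $-\E_u[\sigma_{u,0}\log q_r]+o(1)$.

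This last expression involves $2r+1$ coordinates, and $rs^2\to0$. By \eqref{renyi}, their likelihood ratio tends to one in $L^2$ and is bounded in $L^8$, so it tends to one in $L^4$. Also $\sigma_{u,0}\to\sigma_{0,0}$ in $L^4$. The expression is therefore $-\E_0[\sigma_{0,0}\log q_r]+o(1)=D+o(1)$. This proves the claim.

\emph{Conclusion.} We have $F(0)\ge n\bar h(0)$. The entropy of $Y^s_{[n]}$ is $n\bar h(s)+E_n(Y^s)$. The cross entropy $F(s)$ exceeds it by a relative entropy, which is $O(ns^2)$ by data processing. Also $E_n(Y^s)\le E_n(Y^{s_1})$ once $s\le s_1$. Therefore
\[
\frac{\bar h(s)-\bar h(0)}{s}\ge D-\frac{E_n(Y^{s_1})}{ns}-o(1).
\]
Finally, $ns\sim\sqrt{b/\cJ}\,\sqrt{2n\log\log n}$. Let $j\to\infty$ and then $b\uparrow1$. \hfill\IEEEQED

\section{Proof of Lemma \ref{l:leak}}\label{a:leak}

For the upper bound, apply Theorem~\ref{t:DK} to a finite window of measurements and let the window grow. For the lower bound, the triangle inequality in $L^2$ reduces the claim to $\liminf_k\MMSE(X_0|Y,Y^{(k)})\ge M^+$.

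Let $Y'$ be jointly stationary with $(X,Y)$, and put
\[
M_n'=\frac1n\sum_{i\in[n]}\MMSE(X_i|Y,Y'_{[n]}).
\]
By stationarity and martingale convergence, $M_n'\to\MMSE(X_0|Y,Y')$.

\emph{DMC.} Take the revealed sets independent of $(X,Y,Y')$. The information $I(Z^u_{[n]};Y'_{[n]}|Y)$ is affine in the revelation probability of each coordinate. Hence
\[
I(X;Y'_{[n]}|Y)\ge I(Z^t_{[n]};Y'_{[n]}|Y)=\int_0^t\sum_{i\in[n]}I\big(X_i;Y'_{[n]}\big|Y,Z^u_{[n]\setminus i}\big)\,du .
\]
By Pinsker's inequality, the $i$th term is at least a constant $c>0$ times the reduction in MMSE due to $Y'_{[n]}$. Before this reduction the MMSE is at least $\E\,\mathsf m(\pi^t)$. After it, the MMSE is at most $\MMSE(X_i|Y,Y'_{[n]})$. So the integral is at least $c\,nt\,[\E\,\mathsf m(\pi^t)-M_n']$.

\emph{AWGN.} Let $Z=\sqrt t\,X_{[n]}+N'$ with independent standard Gaussian noise $N'$. Since SNRs add, the conditional I--MMSE formula gives
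\[
I(X;Y'_{[n]}|Y)\ge I(Z;Y'_{[n]}|Y)=I(X;Z|Y)-I(X;Z|Y,Y'_{[n]})\ge\tfrac{nt}{2}\,[M(\gamma+t)-M_n'].
\]

In both cases, divide by $nt$ and let $n\to\infty$. Then take $Y'=Y^{(k)}$, let $k\to\infty$, and finally let $t\downarrow0$. \hfill\IEEEQED

\section{Proof of Lemma \ref{l:block}}\label{a:block}

The concentration inequalities used here can be found in \cite{BLM}. Since $\cF(X)$ is uniform on its range, Bayes' rule gives
\[
f(\cF)=\mathrm{const}-\log\frac{p(Y^s_B|\cF(X))}{p(Y^s_B)} .
\]
As $f(\cF)$ is independent of $X$, we may compute its variance conditionally on $X$.

\emph{Parts (a) and (b), BSC.} Let $m_i=\E[X_i|Y^s_{B\setminus i},\cF(X)]$. By \eqref{dH} and \eqref{bsc},
\[
\omega'(s)=\sum_i\E\,\psi(\rho_sm_i)\ge\rho^2\sum_i\E m_i^2 .
\]
Since $\psi$ is even and convex, $\omega'$ increases with $s$. Up to a term that does not involve $Y_i^s$, the variable $f(\cF)$ equals $-\log(1+\rho_sm_iY_i^s)$. The Efron--Stein inequality thus gives $\Var f(\cF)\le C\sum_i\E m_i^2$. The bound on the MMSE follows from $M_0-\mathsf m\le m^2$.

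\emph{Parts (a) and (b), AWGN.} By \eqref{dh},
\[
\omega'(s)=\gamma e^{2s}\sum_i\big[\MMSE(X_i|Y_i^s)-\MMSE(X_i|Y^s,\cF(X))\big].
\]
Each bracket is nonnegative. Its first term is Lipschitz in $s$, and the subtracted term is nonincreasing. This gives (a) and the bound on the MMSE. The derivative of $f(\cF)$ in the $i$th noise variable is
\[
\sqrt\gamma\,e^{s}\big(\E[X_i|Y_i^s]-\E[X_i|Y^s,\cF(X)]\big).
\]
The Gaussian Poincar\'e inequality therefore gives $\Var f(\cF)\le\omega'(s)$.

\emph{Part (c).} We have
\[
f(X_B)-f(\cF)=\log\sum_{z:\,\cF z=0}e^{-\sum_iz_i\zeta_i},
\]
which is $1$-Lipschitz in each $\zeta_i$. Apply the bounded-differences inequality for the BSC, and Gaussian concentration for the AWGN channel.

\emph{Part (d).} The variable $e^{f(\cF\cup\cF')-f(\cF)}$ is the reciprocal of the conditional probability of $\cF'(X)$. Its mean is at most the number $e^c$ of possible values. Apply Markov's inequality. \hfill\IEEEQED

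\section{Proof of Lemma \ref{l:waste}}\label{a:waste}

\emph{Step 1: One batch.} Let $T$ be a uniformly random batch of size $c$ on an interval $A$, and let $\cF$ be a fixed family. Put
\[
U=f(\cF\cup X_A)-f(\cF)\ge0 .
\]
A pattern $z$ with $z_A\ne0$ satisfies $Tz=0$ with probability $e^{-c}$. Hence $\E_Te^{f(\cF)-f(\cF\cup T)}\le e^{-c}+e^{-U}$. By Jensen's inequality,
\begin{equation}\label{hash}
c-\E_T[f(\cF\cup T)-f(\cF)]\le\log(1+e^{c-U})\le\log2+(c-U)_+ .
\end{equation}

For the base level, take $\cF=\emptyset$, $s=\tau_{j_0-1}$ and $t=t_{j_0-1}$. Then $U$ is a sum of $\ell_0$ i.i.d.\ terms. Since $s=O(t/G)$, we have $\E U\ge c+\ell_0t/2$ for large $G$. So
\[
\E(c-U)_+\le\frac{\Var U}{\E U-c}=O(1/t).
\]
As $t^2\ell_0\asymp j_0$, the mean waste is $O(1/(t\ell_0))=O(t/j_0)$. This is the first claim.

Now fix $j\ge j_0$ and $s=\tau_j$. Let $T$ be a level-$j$ batch of size $c$ on $A$. Extend $A$ by $G2^j$ on each side to an interval $\Lambda$. Let $\cF$ consist of the restrictions to $\Lambda$ of all other checks of levels at most $j$.

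Apply the chain rule to the level-$j$ batches. In the term for $T$, condition further on all other checks of levels at most $j$ and on $X$ outside $\Lambda$. This bounds $w_j(s)$ by the density $G^22^{-j}$ of the batches times the average, over one period, of $c-H(T(X)|Y^s,\cF(X))$. Given the lower levels, $T$ is independent of $\cF$. By \eqref{hash}, it therefore suffices to prove
\begin{equation}\label{goal}
\PP(U<c,\ \Omega_{j-1})=O_G(j^{-1-\eta}),
\end{equation}
where the probability is over both the noise and the coefficients.

\emph{Step 2: A cut-set bound.} Call a batch \emph{long} if its level $i$ satisfies $i\ge j_0$ and $2^i\ge2^j/G$. There are $O_G(1)$ long batches in $\cF$. Their periods are at least $G^22^j$, so no two of them are periodic copies of each other. Let $\cS$ consist of the remaining checks of $\cF$. From now on, the intervals of the long batches are intersected with $\Lambda$.

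For a set $\cP$ of long batches in $\cF$, let $S_\cP$ be the union of $A$ and their intervals. Let $c_\cP$ be the total size of the long batches in $\cF$ outside $\cP$. Write
\[
e^{-f(\cF\cup X_A)}=\sum_\cP Q_\cP ,
\]
where $Q_\cP$ is the contribution of the patterns $z$ that vanish on the intervals of exactly those long batches that belong to $\cP$.

Fix the noise and $\cS$, and average over the long levels from the top down. The sizes at each level are determined by the lower levels. So, for a fixed $z$ with the stated zero set, the indicator that $z$ satisfies all long batches, multiplied by $e^{c_\cP}$, has mean one. Thus $e^{c_\cP}Q_\cP$ has conditional mean at most $e^{-f(\cS\cup X_{S_\cP})}$. By Markov's inequality, outside an event of probability $O_G(j^{-2})$, some $\cP$ satisfies
\begin{equation}\label{cut1}
f(\cF\cup X_A)\ge f(\cS\cup X_{S_\cP})+c_\cP-O_G(\log j).
\end{equation}

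Let $K$ be the maximal interval in $S_\cP$ that contains $A$. Define two families:
\begin{itemize}
\item $\cF_{\rm in}$ consists of the restrictions of $\cS$ to $K$ and the long batches of $\cF$ that lie in $K$;
\item $\cF_{\rm out}$ consists of the restrictions of $\cS$ to $\Lambda\setminus K$ and the checks $X_{S_\cP\setminus K}$.
\end{itemize}
Then $f(\cS\cup X_{S_\cP})=f(X_K)+f(\cF_{\rm out})$. Moreover, $\cF$ lies in the span of $\cF_{\rm in}$, $\cF_{\rm out}$ and the long batches outside $\cP$. By Lemma~\ref{l:block}(d), outside an event of probability $O_G(j^{-2})$, every $\cP$ satisfies
\[
f(\cF)\le f(\cF_{\rm in})+f(\cF_{\rm out})+c_\cP+2\log j .
\]
Subtracting this from \eqref{cut1} gives
\begin{equation}\label{cut2}
U\ge f(X_K)-f(\cF_{\rm in})-O_G(\log j).
\end{equation}
Here $K$ is one of $O_G(1)$ deterministic intervals, and its length $n$ lies between $2^j$ and $(2G+2)2^j$. We fix such a $K$ and take a union bound at the end.

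\emph{Step 3: Independent cells.} Let $k$ be the power of two in $[\log^2j,\,2\log^2j)$, and let
\[
d=\max(j_0-1,\ j-4\log_2k).
\]
A \emph{cell} is an interval $(x,x+2^j/k]$ with $x\in(2^j/k)\mathbb Z$. For large $j_0$, the interval $K$ is a union of cells. The levels up to $d$ are not long, and their periods divide the cell length.

Let $\chi$ be the total size of the batches of these levels that cross a given cell boundary. If $d=j_0-1$, then $\chi=0$. Otherwise $\chi=O(b_d)=O(b_j/k^2)$ on $\Omega_{j-1}$. Cutting a long interval into cells adds checks of size at most $\chi$ per boundary. So, for every cell $B$ and every $s'\in[0,s_0]$,
\begin{equation}\label{cell}
0\le|B|R_d(s')-H(X_B|Y^{s'},\cD_{d,B}(X))\le\chi .
\end{equation}

Put $\xi_B=f(X_B)-f(\cD_{d,B})$. Given the coefficients, these variables are independent over the cells. Let $c_K$ be the total size of the checks in $\cF_{\rm in}$ of levels above $d$. By Lemma~\ref{l:block}(d), outside a further event of probability $j^{-2}$,
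\begin{equation}\label{cut3}
f(X_K)-f(\cF_{\rm in})\ge\sum_{B\subset K}\xi_B-c_K-2\log j .
\end{equation}
For the rest of the proof, fix coefficients in $\Omega_{j-1}$.

\emph{Step 4: The mean.} The function $\Sigma_d$ is nondecreasing and $R_{j_0-2}$ is Lipschitz. So $R_d(s)\ge R_d(0)-O(s)\ge t_d-O(\tau_j)$. With \eqref{cell} and $n\tau_j=O(\sqrt{a_jn/G})$, this gives
\[
\sum_{B\subset K}\E\,\xi_B\ge nt_d-O\big(\sqrt{a_jn/G}\big).
\]
There are three contributions to $c_K$.
\begin{itemize}
\item At most $(n-u)_+/g_i+1_{u\le n}$ intervals of level $i$ and length $u$ lie in $K$. Over the levels above $d$, their nominal sizes total at most $nt_d-\Phi_d(n)+O(\sqrt{a_jn}/G)$.
\item Their actual sizes exceed this by at most $n\sum_{d\le i<j}\delta_i$. By \eqref{delta} and $\tau_d\le k^2\tau_j$, this is $o(n\tau_j)$.
\item Some checks were shortened by restriction. Those that are not long have total size $O(b_j/\sqrt G)$. The long ones have total size $O(b_j)$. They occur only if $K$ reaches an end of $\Lambda$, in which case $n\ge G2^j$.
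\end{itemize}
Also $c=O(b_j/G^2)$. Altogether,
\begin{equation}\label{mean}
\sum_{B\subset K}\E\,\xi_B-c_K-c-O_G(\log j)\ \ge\ \Phi_d(n)-O\big(\sqrt{a_jn/G}\big)\ \ge\ (1+\eta)\sqrt{2Vn\log j}
\end{equation}
for large $G$ and $j_0$. The last step uses \eqref{Phi} in two cases. If $d\ge j_0$, then $2^d=o(n)$ and $a_j\ge\log j$. If $d=j_0-1$, then $\Phi_d(n)\ge\beta\sqrt{a_jn}/3$, while $j\le2j_0$ and $a_j\ge j_0^2$.

\emph{Step 5: The fluctuations.} Let $\omega(s')=I(\cD_{d,B}(X);Y^{s'})$. By \eqref{cell}, the convex nondecreasing function $\omega(s')+C|B|s'^2$ grows by at most $|B|\lambda_d\tau_d+\chi$ over $[0,\tau_d]$. Since $\tau_j\le\frac34\tau_d$,
\[
\omega'(\tau_j)\le4|B|\lambda_d+4\chi/\tau_d=o(|B|).
\]
Here we used \eqref{lambda}, and the fact that $\chi/\tau_d$ is either zero or $O(G2^j/k^4)$. Lemma~\ref{l:block}(b) now gives $\Var f(\cD_{d,B})=o(|B|)$. Since $f(X_B)$ is a sum of $|B|$ i.i.d.\ terms of variance $V+o(1)$, it follows that
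\[
\Var\xi_B=(V+o(1))|B| .
\]
Set $y=(1+\eta)\sqrt{2\log j/(Vn)}$. Then $y^2|B|=O(\log j/k)=o(1)$. By Lemma~\ref{l:block}(c) and a second-order expansion,
\[
\log\E\,e^{-y(\xi_B-\E\xi_B)}\le\tfrac12y^2(V+o(1))|B| .
\]
The Chernoff bound yields
\[
\PP\Big(\sum_{B\subset K}(\xi_B-\E\,\xi_B)<-(1+\eta)\sqrt{2Vn\log j}\Big)\le j^{-(1+\eta)^2+o(1)}\le j^{-1-\eta}.
\]
Together with \eqref{cut2}, \eqref{cut3}, \eqref{mean} and the union bound over $K$, this proves \eqref{goal}. \hfill\IEEEQED

\end{document}
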